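# Convergence of Smooth Regret Matching⁺ Variants to a Single Nash Equilibrium under the Weak Minty Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth Optimistic Gradient Regret Matching⁺ (SOGRM⁺) is known to approach the set of Nash equilibria (NE) in smooth games satisfying the weak Minty variational inequality (weak MVI). This guarantee allows play to move forever, and its range for the weak MVI parameter $\rho$ shrinks with the number of actions. We show that SOGRM⁺ does converge to a single NE if the game is also monotone or polymatrix, but can circle forever in general, even when $\rho=0$. We then introduce Smooth Capped RM⁺ (SCRM⁺), which supplements the accumulated regret with logarithmically many copies capped at dyadic scales. It is uncoupled and uses one gradient per round. Its iterates converge to a single NE in every smooth game satisfying the weak MVI with $\rho>-1/\mu$, where $\mu$ is the one-sided Lipschitz constant of the game and is at most its Lipschitz constant $L$. SCRM⁺ keeps the $O(1/\sqrt t)$ best-iterate rate, makes only $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ moves of size $\varepsilon$, and has $O(\sqrt T)$ regret against adversaries.

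## 1 Introduction

Regret Matching⁺ (RM⁺) underlies many large-scale game solvers, and guarantees for its last iterate remove the need to average strategies. The weak MVI is one of the most permissive assumptions under which such guarantees are known. Theorem 5.1 of Anonymous (n.d.), which we call the *SOGRM⁺ paper*, assumes it with
$$\rho>-\frac1{12\sqrt3\,DL_u},\qquad L_u=\sqrt{2P^2+4L^2},$$
where $D$ bounds the number of actions and $P$ bounds the gradients. It concludes that the tangent residual of SOGRM⁺ vanishes, with an $O(1/\sqrt t)$ best-iterate rate.

As that paper points out, this is convergence to the *set* of NE. Convergence to a *point* is known for several RM⁺ variants in two-player zero-sum games (Cai et al., 2023; Nguyen et al., 2026; Li & Huang, 2026). Those proofs use the fact that every equilibrium of such a game satisfies the Minty inequality. The weak MVI provides only one distinguished equilibrium, which the dynamics need not approach. This leads to the following question.

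*Is one weak Minty equilibrium enough for uncoupled RM⁺ learners to settle on a single NE?*

**Table 1.** Assumptions and guarantees. "Residual" means a guarantee on the equilibrium error alone. One always has $\mu\le L$.

| Work | Method | Assumption | Guarantee |
|---|---|---|---|
| Cai et al. (2023); Nguyen et al. (2026); Li & Huang (2026) | RM⁺ variants | zero-sum matrix game | point |
| Zhang et al. (2025) | RM⁺ variant | weighted MVI | residual |
| SOGRM⁺ paper | SOGRM⁺ | $\rho>-1/(12\sqrt3DL_u)$ | residual |
| Alacaoglu et al. (2024) | double loop | $\rho>-1/L$ | residual |
| Bi (2026) | single call, unconstrained | $\rho>-1/L$ | residual |
| Ye & He (2015); Burachik & Díaz Millán (2016) | centralized | $\rho=0$ | point |
| **Theorem 4.1** | SOGRM⁺ | range of the SOGRM⁺ paper; monotone or polymatrix | point |
| **Theorem 5.1** | SCRM⁺ | $\rho>-1/\mu$, weights allowed | point |

**Contributions.** (i) Our main result, Theorem 5.1, weakens the hypothesis and strengthens the conclusion of the SOGRM⁺ theorem. The range of $\rho$ no longer involves $D$ or $P$, and the iterates converge to a point, with a bound on their fluctuations. (ii) Theorem 4.1 gives convergence to a point for the unmodified SOGRM⁺ in monotone and polymatrix games. (iii) Theorem 4.2 shows that this fails for general games, so the algorithm has to change.

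**Discussions.** Earlier results on convergence to a point need more than ours. Pethick et al. (2022) require every solution to be a weak Minty solution, and Zhou et al. (2025) require finitely many equilibria. The centralized methods in Table 1 assume $\rho=0$ and use a growing family of halfspaces in the joint strategy space. We know of no earlier uncoupled no-regret method that converges to a point in all smooth games satisfying even the MVI. We do not improve the exponent of the best-iterate rate, and our constant contains a factor $D$ that Euclidean methods avoid.

**Technical Novelty.** The main new idea is that capped regrets earn negative regret from every oscillation of the accumulated regret. The weak MVI bounds the players' total earnings, so the oscillations must die out. This adapts the betting proof of Doob's martingale convergence theorem (see Shafer & Vovk, 2001). A capped sum is the classical stop operator of hysteresis theory (Krasnosel'skii & Pokrovskii, 1989).

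Three other ingredients are borrowed. Using a long prediction step with a short update step goes back to Diakonikolas et al. (2021) and Böhm (2022). Our mass-preserving prediction is an $\ell_1$ analogue of the shift of Zhang et al. (2025). The role of $\mu$ is implicit in the resolvent construction of Alacaoglu et al. (2024).

## 2 Preliminaries

### 2.1 Smooth Games and Tangent Residual

**Smooth games.** There are $n$ players. Player $i$ chooses $x_i$ in the simplex $\mathcal X_i\subset\mathbb R^{d_i}$ and has a utility that is concave in $x_i$, with negative gradient $\ell_i^x$. Let $\mathcal X=\prod_i\mathcal X_i$ and $D=\max_i d_i$. Unmarked norms are Euclidean. For all $x,x'\in\mathcal X$ we assume $\|\ell_i^x\|_1\le P$ and
$$\|\ell^x-\ell^{x'}\|\le L\|x-x'\|,\qquad \langle \ell^x-\ell^{x'},x-x'\rangle\ge-\mu\|x-x'\|^2, \tag{1}$$
with $0\le\mu\le L$. The second inequality is no restriction, since it holds with $\mu=L$. Monotone games have $\mu=0$.

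**Tangent residual.** Let $A(x)=\ell^x+N_{\mathcal X}(x)$, where $N_{\mathcal X}$ is the normal cone. Explicitly,
$$u\in A(x)\iff \text{for each } i,\ \ \ell_i^x-u_i\in\nu_i+\mathbb R\mathbf 1\ \text{ for some }\nu_i\ge0\text{ with }\langle\nu_i,x_i\rangle=0. \tag{2}$$
The tangent residual is $r^{tan}(x)=\min_{u\in A(x)}\|u\|$. The graph of $A$ is closed, and $x$ is an NE exactly when $0\in A(x)$.

**Weak MVI.** The *weighted weak MVI* with parameter $\rho\le0$ holds if there are an NE $x^*$ and weights $\pi_i\ge1$ such that
$$\sum_i\pi_i\langle u_i,x_i-x_i^*\rangle\ge\rho\|u\|^2\qquad\text{for all }x\in\mathcal X,\ u\in A(x). \tag{3}$$
The *weak MVI* is the case where all $\pi_i=1$, and the *MVI* has $\rho=0$ in addition.

### 2.2 Smooth Optimistic Gradient Regret Matching⁺

The instantaneous regret at the played profile $x^t$ is $F_i^t=\langle\ell_i^t,x_i^t\rangle\mathbf 1-\ell_i^t$, where $\ell^t=\ell^{x^t}$. Let $\Pi$ be the projection onto $\{w\ge0:\|w\|_1\ge1\}$. Starting from $\theta^1=w^0=x^0\in\mathcal X$, SOGRM⁺ sets
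$$w_i^t=\Pi(\theta_i^t+\eta F_i^{t-1}),\qquad x_i^t=\frac{w_i^t}{\|w_i^t\|_1},\qquad \theta^{t+1}=w^t+\eta(F^t-F^{t-1}).$$
Call $\eta>0$ *admissible* if $\frac12+\frac{2\rho}\eta-2\eta^2D^2L_u^2>0$. These are the step sizes used in the SOGRM⁺ paper, and they exist throughout its range of $\rho$. That paper's pseudocode starts at the uniform profile, but its proofs allow any starting point.

We use two known facts, in Section 4 only.

- **(F1)** Under the weak MVI with admissible $\eta$, $\sum_t\|\theta^{t+1}-\theta^t\|^2<\infty$ (SOGRM⁺ paper, Lemma D.1).
- **(F2)** $\|F^t-F^{t-1}\|\le DL_u\|w^t-w^{t-1}\|$ (Farina et al., 2023, Lemma 5.2).

## 3 The Proof Paradigm

Let $\delta^1,\delta^2,\dots\in\mathbb R^m$ be arbitrary increments. For each level $k\ge1$, define a capped RM⁺ accumulator, coordinatewise, by
$$h^{k,t}=0\quad(t\le2^k),\qquad h^{k,t+1}=\min\{[h^{k,t}+\delta^t]^+,\,2^{-k}\mathbf 1\}\quad(t\ge2^k). \tag{4}$$
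Its *overflow* is $o^{k,t}=[h^{k,t}+\delta^t-2^{-k}\mathbf 1]^+$ for $t\ge2^k$, and zero earlier. With the weights $c_k=\frac1{k(k+1)}$, which sum to one, put
$$h^t=\sum_kc_kh^{k,t},\qquad \Psi^t=\frac12\sum_kc_k\|h^{k,t}\|^2,\qquad W^t=\sum_kc_k2^{-k}\|o^{k,t}\|_1 .$$

**Phase 1.** We first show that overflow appears as a gain in the usual potential inequality.

**Lemma 3.1.** $\Psi^{t+1}+W^t\le\Psi^t+\langle\delta^t,h^t\rangle+\frac12\|\delta^t\|^2$.

*Proof.* For $y\in\mathbb R$ and $\tau>0$ we have $\min\{[y]^+,\tau\}^2+2\tau[y-\tau]^+\le y^2$. Apply this with $\tau=2^{-k}$ to the coordinates of $h^{k,t}+\delta^t$, multiply by $c_k/2$, and sum over the levels with $2^k\le t$. All other levels vanish at times $t$ and $t+1$. ∎

**Phase 2.** We next show that a bounded total gain forces convergence. The *length* of a sequence is the sum of the $\ell_1$ norms of its increments.

**Lemma 3.2.** *Let $\theta^{t+1}=\theta^t+\delta^t+\beta^t$ with $\beta^t\ge0$, and let $z^t=\theta^t+h^t$. Suppose that $\sup_t\|\theta^t\|_1$, $\sum_t\|\beta^t\|_1$, $\sum_tW^t$ and $m$ are all at most $\Gamma$. Then for each $K\ge1$ there is a sequence $(\zeta^t)_{t\ge2^K}$ of length at most $18K^22^K\Gamma$ such that*
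$$0\le z^t-\zeta^t\le2^{1-K}\mathbf 1\qquad(t\ge 2^K).$$
*In particular, $z^t$ converges.*

*Proof.* Let $U_k=\sum_t\|o^{k,t}\|_1$, so that $\sum_kc_k2^{-k}U_k\le\Gamma$. Put $\xi^{k,t}=\theta^t-h^{k,t}$.

For $t\ge2^k$ we have $\xi^{k,t+1}-\xi^{k,t}\le\beta^t+o^{k,t}$, and any two terms of this sequence differ by at most $3\Gamma$ in $\ell_1$. Apply $\sum|a_t|\le2\sum[a_t]^++|\sum a_t|$ to the increments of each coordinate. This shows that $(\xi^{k,t})_{t\ge2^k}$ has length at most $2U_k+5\Gamma$.

Define $\zeta^t=\xi^{K,t}+\sum_{k\le K}c_k(\xi^{K,t}-\xi^{k,t})$. Then
$$z^t-\zeta^t=\Big(1+\sum_{k\le K}c_k\Big)h^{K,t}+\sum_{k>K}c_kh^{k,t}\in[0,2^{1-K}]^m .$$
Since $U_K\le2K^22^K\Gamma$ and $\sum_{k\le K}c_kU_k\le2^K\Gamma$, the length of $\zeta$ is at most
$$4U_K+2\sum_{k\le K}c_kU_k+15\Gamma\le18K^22^K\Gamma .$$
Thus $\zeta^t$ converges. As $K$ is arbitrary, $z^t$ is Cauchy. ∎

## 4 Convergence Results of SOGRM⁺

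Before applying the paradigm, we examine what the existing algorithm achieves without capped regrets.

**Theorem 4.1.** *Let a smooth game satisfy the weak MVI, and let $\eta$ be admissible. Suppose that the game is monotone, or that $x\mapsto\ell^x$ is affine, as it is in every bimatrix or polymatrix game. Then the iterates $x^t$ of SOGRM⁺ converge to a single NE.*

**Theorem 4.2.** *There are a smooth two-player game with three actions per player that satisfies the MVI, and a non-uniform starting profile, such that the iterates of SOGRM⁺ fail to converge for every admissible $\eta$.*

Theorem 4.2 is proved in Appendix B. Theorem 4.1 follows from two lemmas, proved in Appendix A. Tracking the quantities in Lemma 4.3 is the method of Cai et al. (2023) and Nguyen et al. (2026). Lemma 4.4 is what extends it to equilibria that are not Minty points.

Write $\Delta^t=\theta^{t+1}-\theta^t$ and $u^t=-\Delta^t/\eta$.

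**Lemma 4.3.** *Under the weak MVI with admissible $\eta$, we have $u^t\in A(x^t)$, $\langle\Delta^t,x^t\rangle\ge0$ and $\theta^t-w^t\to0$. Moreover, $\langle\theta^t,x^*\rangle$ and each $\|\theta_i^t\|$ converge.*

**Lemma 4.4.** *Under the hypotheses of Theorem 4.1, let $\bar x$ be any NE and $\bar p=(\bar x+x^*)/2$. Then $\langle u,x-\bar p\rangle\ge\rho\|u\|^2$ whenever $u\in A(x)$ and $(x,u)$ is sufficiently close to $(\bar x,0)$.*

*Proof of Theorem 4.1.* Let $\bar w$ be a cluster point of the bounded sequence $\theta^t$, and hence of $w^t$. Put $\bar s_i=\|\bar w_i\|_1\ge1$ and $\bar x_i=\bar w_i/\bar s_i$. By (F1), $u^t\to0$, so $\bar x$ is an NE. Define
$$E^t=\sum_i\frac{\|\theta_i^t-\bar w_i\|^2}{2\bar s_i}=J^t-2\langle\theta^t,\bar p\rangle,\qquad J^t=\sum_i\frac{\|\theta_i^t\|^2+\|\bar w_i\|^2}{2\bar s_i}+\langle\theta^t,x^*\rangle .$$
By Lemma 4.3, $J^t$ converges.

There are $\varepsilon_0>0$ and $T_0$ such that Lemma 4.4 applies to $(x^t,u^t)$ whenever $t\ge T_0$ and $E^t\le\varepsilon_0$. For such $t$,
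$$\langle\Delta^t,\bar p\rangle\ge\langle\Delta^t,x^t\rangle+\frac\rho\eta\|\Delta^t\|^2\ge\frac\rho\eta\|\Delta^t\|^2 .$$
Given $0<\varepsilon\le\varepsilon_0$, choose $t_0\ge T_0$ such that each of
$$E^{t_0},\qquad \sup_{t\ge t_0}|J^t-J^{t_0}|,\qquad \frac{2|\rho|}\eta\sum_{t\ge t_0}\|\Delta^t\|^2$$
is at most $\varepsilon/3$. If $E^{t_0},\dots,E^t\le\varepsilon$, then
$$E^{t+1}=E^{t_0}+J^{t+1}-J^{t_0}-2\sum_{\tau=t_0}^t\langle\Delta^\tau,\bar p\rangle\le\varepsilon .$$
By induction, $E^t\le\varepsilon$ for all $t\ge t_0$. Hence $\theta^t\to\bar w$ and $x^t\to\bar x$. ∎

## 5 The New Algorithm: SCRM⁺

SCRM⁺ has a prediction step $\gamma>0$, an update step $\eta>0$ and an inertia $\lambda\ge0$. Each player sets $\theta_i^1=x_i^0=\mathbf 1/d_i$, plays $x_i^0$ and observes $\ell_i^0$. In round $t\ge1$, player $i$ proceeds as follows.

1. **Predict.** Set $z_i^t=\theta_i^t+h_i^t$, $s_i^t=\langle\mathbf 1,z_i^t\rangle$ and
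$$y_i^t=z_i^t+\lambda x_i^{t-1}-\gamma\ell_i^{t-1}+\alpha_i^t\mathbf 1,$$
where $\alpha_i^t$ is the unique scalar for which $\|[y_i^t]^+\|_1=s_i^t+\lambda$.
2. **Play** $x_i^t=[y_i^t]^+/\|[y_i^t]^+\|_1$ and observe $\ell_i^t$.
3. **Accumulate.** Set $g_i^t=F_i^t+[-y_i^t]^+/\gamma$ and
$$\theta_i^{t+1}=\theta_i^t+\eta g_i^t+b_i^t\mathbf 1,\qquad b_i^t=\tfrac1{d_i}\big[1-\langle\mathbf 1,\theta_i^t+\eta g_i^t\rangle\big]^+ .$$
4. **Cap.** Update the vectors $h_i^{k,t}$ by (4) with $\delta^t=\eta g_i^t$.

The term $b_i^t\mathbf 1$ projects onto the halfspace $\langle\mathbf 1,\theta_i\rangle\ge1$. Since $h_i^t\ge0$, we always have $s_i^t\ge1$, so step 1 is well defined. Each player uses only her own losses and stores $\lfloor\log_2t\rfloor$ capped vectors.

**Theorem 5.1.** *Let a smooth game satisfy the weighted weak MVI (3) with $|\rho|\mu<1$. Choose $\gamma>|\rho|$ with $\gamma\mu<1$, and put $\kappa=\gamma+\rho$. Choose $\lambda\ge0$ and $\eta$ so that*
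$$M:=\sqrt{\lambda^2+2\lambda\gamma\mu+\gamma^2L^2},\qquad q:=\frac M{1+\lambda}<1,\qquad 0<\eta\le\frac{\kappa(1-q)}{6D}.$$
*The choice $\lambda=\gamma^2L^2/(2-2\gamma\mu)$ always gives $q<1$. Let $p=(\pi_ix_i^*)_i$ and $C_0=\frac12\|\theta^1-p\|^2+\frac{nM^2}{6D(1-q)}$. If all players use SCRM⁺, the following hold.*

1. *The iterates $x^t$ converge to a single NE.*
2. *$\sum_{t\ge1}r^{tan}(x^t)^2\le4C_0/(\eta\kappa)$. In particular, $r^{tan}(x^t)\to0$ and $\min_{t\le T}r^{tan}(x^t)=O(1/\sqrt T)$.*
3. *Let $0<\varepsilon\le\frac12$. If $1\le t_1<t_1'\le t_2<t_2'\le\dots\le t_J<t_J'$ and $\|x^{t_j'}-x^{t_j}\|\ge\varepsilon$ for all $j$, then $J\le C\varepsilon^{-2}\log^2(1/\varepsilon)$. The constant $C$ depends only on $n,D,L,\mu,\rho,\pi,\gamma,\lambda,\eta$.*
4. *Each player's regret $\max_{x_i\in\mathcal X_i}\sum_{t=1}^T\langle\ell_i^t,x_i^t-x_i\rangle$ is bounded above uniformly in $T$.*

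*With the same parameters, a player who faces arbitrary losses with $\|\ell_i^t\|_1\le P$ has regret at most $\frac1{2\eta}+(\sqrt2\lambda+2\gamma P)\sqrt{T/(\eta\gamma)}$.*

For example, under the weak MVI with $\rho\ge-1/(4L)$, the choice $\lambda=0$, $\gamma=1/(2L)$, $\eta=1/(48DL)$ gives
$$\sum_t r^{tan}(x^t)^2\le768\,nDL^2 .$$
This one setting covers the entire range of the SOGRM⁺ theorem, whose corresponding bound has worst-case order $nD^2(P^2+L^2)$. Appendix D shows that our range of $\rho$ is strictly larger than the earlier ones.

Part 3 cannot be replaced by a uniform rate for the distance to the limit. For one player with constant loss $(0,\delta)$, $\delta>0$, the limit is a vertex. Yet for each fixed $t$, the iterate $x^t$ tends to the uniform strategy as $\delta\to0$.

The proof uses two lemmas, proved in Appendix C. Let $Q$ subtract the mean from each player's block, and define
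$$v^t=Qg^t,\qquad e^t=\lambda(x^t-x^{t-1})-\gamma(\ell^t-\ell^{t-1}),\qquad \omega_i^t=s_i^tx_i^t-z_i^t .$$
Let $\Psi_i^t$ and $W_i^t$ be the quantities of Section 3 for player $i$.

**Lemma 5.2.** *For arbitrary losses, $\langle g_i^t,x_i^t\rangle=0$ and $\omega^t=\gamma v^t-Qe^t$. For all $t,t'\ge1$,*
$$\|x^{t'}-x^t\|\le\sqrt D\,\|z^{t'}-z^t\|+\|\omega^t\|+\|\omega^{t'}\| . \tag{5}$$
*If $\langle\mathbf 1,p_i\rangle\ge1$, then $\Phi_i^t=\frac12\|\theta_i^t-p_i\|^2+\Psi_i^t$ satisfies*
$$\Phi_i^{t+1}+W_i^t\le\Phi_i^t-\eta\langle g_i^t,p_i\rangle-\eta(\gamma-\eta D)\|v_i^t\|^2+\eta\langle v_i^t,e_i^t\rangle . \tag{6}$$

**Lemma 5.3.** *Let $V_T=(\sum_{t=1}^T\|v^t\|^2)^{1/2}$. If all players use SCRM⁺ and $q<1$, then*
$$\Big(\sum_{t=1}^T\|e^t\|^2\Big)^{1/2}\le\frac{M\sqrt n+2\eta DV_T}{1-q}.$$

*Proof of Theorem 5.1.*

**Part 2.** Up to a multiple of $\mathbf 1$, the vector $\ell_i^t+v_i^t$ equals $[-y_i^t]^+/\gamma$, which is nonnegative and orthogonal to $x_i^t$. By (2), $-v^t\in A(x^t)$, and so $r^{tan}(x^t)\le\|v^t\|$. Using $\langle g_i^t,x_i^t\rangle=0$ and (3),
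$$\langle g^t,p\rangle=\sum_i\pi_i\langle-v_i^t,x_i^t-x_i^*\rangle\ge\rho\|v^t\|^2 . \tag{7}$$
Write $\Phi^t=\sum_i\Phi_i^t$ and $W^t=\sum_iW_i^t$. Summing (6) over players and rounds, and applying (7), Cauchy–Schwarz and Lemma 5.3, gives
$$\Phi^{T+1}+\sum_{t=1}^TW^t\le\Phi^1-\eta\Big(\kappa-\frac{3\eta D}{1-q}\Big)V_T^2+\frac{\eta M\sqrt n}{1-q}V_T .$$
The expression in parentheses is at least $\kappa/2$. The last term is at most
$$\frac{\eta\kappa}4V_T^2+\frac{\eta nM^2}{\kappa(1-q)^2}\le\frac{\eta\kappa}4V_T^2+\frac{nM^2}{6D(1-q)} .$$
Therefore, for every $T$,
$$\Phi^{T+1}+\sum_{t=1}^TW^t+\frac{\eta\kappa}4V_T^2\le C_0 . \tag{8}$$
This proves part 2. By Lemmas 5.2 and 5.3, it also bounds $\sum_t\|e^t\|^2$ and $\Omega:=\sum_t\|\omega^t\|^2$.

**Part 1.** By (8), $\|\theta^t-p\|^2\le2C_0$ and $\sum_tW^t\le C_0$. By (7) and $\pi_i\ge1$,
$$\sum_{t=1}^T\sum_ib_i^t\le\langle\theta^{T+1}-\theta^1,p\rangle+\eta|\rho|V_T^2\le2\sqrt{2C_0}\,\|p\|+\frac{4|\rho|C_0}\kappa .$$
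So Lemma 3.2 applies with $\delta^t=\eta g^t$, $\beta^t=(b_i^t\mathbf 1)_i$ and a constant $\Gamma$ that depends only on the quantities listed in part 3. Hence $z^t$ converges.

Since $\omega^t\to0$, inequality (5) shows that $x^t$ is Cauchy. Its limit is an NE, because $-v^t\in A(x^t)$, $v^t\to0$ and the graph of $A$ is closed.

**Part 3.** Take $K=\lceil\log_2(8D\sqrt n/\varepsilon)\rceil$ in Lemma 3.2. The total dimension is at most $nD$, so for $t,t'\ge2^K$ inequality (5) gives
$$\|x^{t'}-x^t\|\le\sqrt D\,\|\zeta^{t'}-\zeta^t\|_1+\frac\varepsilon4+\|\omega^t\|+\|\omega^{t'}\| .$$
At most $2^K$ of the pairs $(t_j,t_j')$ begin before time $2^K$. At most $32\Omega/\varepsilon^2$ pairs have an endpoint $t$ with $\|\omega^t\|>\varepsilon/4$. Each remaining pair uses at least $\varepsilon/(4\sqrt D)$ of the length of $\zeta$. Thus
$$J\le2^K+\frac{32\Omega}{\varepsilon^2}+\frac{72\sqrt D\,K^22^K\Gamma}\varepsilon=O\big(\varepsilon^{-2}\log^2(1/\varepsilon)\big).$$

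**Regret.** Fix $x_i\in\mathcal X_i$ and $R\ge1$, and let $S^2=\sum_{t=1}^T\|e_i^t\|^2$. Apply (6) with $p_i=Rx_i$, for which $\Phi_i^1\le R^2/2$.

Since $\eta D\le\gamma/2$, the last two terms of (6) sum to at most $\eta\|e_i^t\|^2/(2\gamma)$. Since $g_i^t\ge F_i^t$, we obtain
$$\sum_{t=1}^T\langle\ell_i^t,x_i^t-x_i\rangle\le\sum_{t=1}^T\langle g_i^t,x_i\rangle\le\frac R{2\eta}+\frac{S^2}{2\gamma R}.$$
For $R=\max\{1,S\sqrt{\eta/\gamma}\}$, the right side is at most $\frac1{2\eta}+\frac S{\sqrt{\eta\gamma}}$. In self-play $S$ is bounded, which gives part 4. For arbitrary losses, $S\le(\sqrt2\lambda+2\gamma P)\sqrt T$. ∎

## 6 Conclusions

One weak Minty equilibrium with $\rho>-1/\mu$ suffices for uncoupled no-regret RM⁺ learners to converge to a single NE. Within its own range of $\rho$, SOGRM⁺ has this property in monotone and polymatrix games but not in general. Two questions remain open: whether a fixed number of capped vectors can suffice, and whether the step sizes can be chosen without bounds on $\rho$, $\mu$ and $L$.

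## A Proofs of Lemmas 4.3 and 4.4

### A.1 Proof of Lemma 4.3

The optimality conditions of the projection give $\Delta_i^t=\eta F_i^t+\nu_i^t+b_i^t\mathbf 1$, where
$$\nu_i^t\ge0,\qquad\langle\nu_i^t,w_i^t\rangle=0,\qquad b_i^t\ge0,\qquad b_i^t(\|w_i^t\|_1-1)=0 .$$
Hence $u^t\in A(x^t)$ by (2), and $\langle\Delta_i^t,w_i^t\rangle=\langle\Delta_i^t,x_i^t\rangle=b_i^t\ge0$.

Let $f^t=\theta^{t+1}-w^t$. By (F2),
$$\|f^t\|\le\eta DL_u\big(\|\Delta^t\|+\|f^t\|+\|f^{t-1}\|\big).$$
Admissibility gives $\eta DL_u<\frac12$. So (F1) and Minkowski's inequality show that $f^t$ is square summable, and therefore so is $\theta^t-w^t=f^t-\Delta^t$. It follows that
$$\tfrac12\|\theta_i^{t+1}\|^2-\tfrac12\|\theta_i^t\|^2=b_i^t+\Big(\langle\Delta_i^t,\theta_i^t-w_i^t\rangle+\tfrac12\|\Delta_i^t\|^2\Big),$$
where the terms in parentheses are absolutely summable. The weak MVI gives
$$\langle\Delta^t,x^*\rangle\ge\sum_ib_i^t+\frac\rho\eta\|\Delta^t\|^2 .$$

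By the last two displays, $\frac12\|\theta^t\|^2-\langle\theta^t,x^*\rangle$ is bounded above, so $\theta^t$ is bounded. Each of $\|\theta_i^t\|^2$ and $\langle\theta^t,x^*\rangle$ is then a bounded sequence whose negative increments are summable. Such a sequence converges. ∎

### A.2 Proof of Lemma 4.4

In a monotone game, $\langle u,x-\bar x\rangle\ge0\ge\rho\|u\|^2$. Averaging this with the weak MVI proves the claim.

Now let $\ell$ be affine. For $u\in A(x)$, let $\nu_i$ be $\ell_i^x-u_i$ with its smallest coordinate subtracted from every coordinate. Then $\nu\ge0$ and $\langle\nu,x\rangle=0$. Define $\bar\nu$ in the same way from $(\bar x,0)$.

By continuity, $x\ge\bar x/2$ and $\nu\ge\bar\nu/2$ when $(x,u)$ is close to $(\bar x,0)$. Then $x'=2x-\bar x$ and $\nu'=2\nu-\bar\nu$ satisfy $0\le x'\le2x$ and $0\le\nu'\le2\nu$. In particular, $x'\in\mathcal X$ and $\langle\nu',x'\rangle=0$.

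Since $\ell$ is affine, $\ell_i^{x'}-2u_i=2(\ell_i^x-u_i)-\ell_i^{\bar x}\in\nu_i'+\mathbb R\mathbf 1$. Thus $2u\in A(x')$ by (2). The weak MVI at $(x',2u)$ reads $4\langle u,x-\bar p\rangle\ge4\rho\|u\|^2$. ∎

## B Proof of Theorem 4.2

**The game.** Identify the plane $\{x\in\mathbb R^3:\langle\mathbf 1,x\rangle=1\}$ isometrically with $\mathbb C$, with the uniform strategy at $0$. Identify vectors orthogonal to $\mathbf 1$ with $\mathbb C$ accordingly. The simplex contains the disc of radius $0.4$ and lies inside the unit disc. On the simplex, the vector field
$$G(w)=-\mathrm i\,\big[|w|-\tfrac14\big]^+w$$
is $2$-Lipschitz. It is orthogonal to $\mathbf 1$ and to the radial direction.

Give player 1 the utility $-\langle G(x_2),x_1\rangle-\|x_1-x_2\|^2$, and give player 2 the symmetric utility. Each is concave in the player's own strategy, and $\ell_1^x=G(x_2)+2(x_1-x_2)$. The uniform profile $x^*$ is an NE, and
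$$\langle\ell^x,x-x^*\rangle=2\|x_1-x_2\|^2-\langle G(x_1)-G(x_2),x_1-x_2\rangle\ge0 .$$
So the MVI holds. Since $L\ge2$, every admissible $\eta$ is less than $\frac12$.

**The dynamics.** Start both players at $w^0=0.3$. Their states coincide in every round. As long as the recursion below stays in the disc of radius $0.4$, the projection is inactive and $F^t=-G(w^t)$.

Put $a_t=\eta[|w^t|-\frac14]^+$ and $\varphi_t=w^{t+1}/w^t$. Then SOGRM⁺ becomes
$$\varphi_0=1+\mathrm ia_0,\qquad\varphi_{t+1}=1+2\mathrm ia_{t+1}-\mathrm ia_t/\varphi_t .$$
We prove by induction that
$$\tfrac14<|w^t|\le\tfrac13,\qquad|w^{t+1}|\le\tfrac13,\qquad|\varphi_t-1-\mathrm ia_t|\le2a_t^2 . \tag{9}$$
This holds for $t=0$. Assume it for $t$, and write $a=a_t\in(0,\frac1{24}]$ and $b=a_{t+1}$.

Since $\big||\varphi_t|-1\big|\le3a^2$, the moduli of $w^t$ and $w^{t+1}$ differ by at most $a^2$. As $|w^t|-\frac14=a/\eta>a^2$, we get $|w^{t+1}|>\frac14$ and $|b-a|\le a^2/2$. Next,
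$$\Big|\frac1{\varphi_t}-(1-\mathrm ia)\Big|\le\frac{a^2+2a^2(1+a)}{1-3a^2}\le4a^2 ,$$
so $\varphi_{t+1}$ lies within $4a^3$ of $1-a^2+\mathrm i(2b-a)$. Consequently,
$$|\varphi_{t+1}-1-\mathrm ib|\le\tfrac32a^2+4a^3\le2b^2$$
and
$$|\varphi_{t+1}|\le\sqrt{(1-a^2)^2+a^2(1+a)^2}+4a^3\le1-\tfrac12a^2+6a^3\le1 .$$
This proves (9) for $t+1$.

**Non-convergence.** From $a_{t+1}\ge a_t-a_t^2/2$ we get $1/a_{t+1}\le1/a_t+1$, so $\sum_ta_t=\infty$. By (9), $\arg\varphi_t\in[a_t/2,2a_t]$. The argument of $w^t$ therefore increases without bound, in steps of at most $\frac1{12}$, while $|w^t|>\frac14$. Hence $x_i^t=w^t$ does not converge. ∎

## C Proofs of Lemmas 5.2 and 5.3

For $x$ in a simplex in $\mathbb R^d$ and any $w\in\mathbb R^d$,
$$\|w-\langle x,w\rangle\mathbf 1\|\le\sqrt d\,\|Qw\|,\qquad\|w-\langle\mathbf 1,w\rangle x\|\le\sqrt d\,\|w\| . \tag{10}$$
Indeed,
$$\|w-\langle x,w\rangle\mathbf 1\|^2=\|Qw\|^2+d\langle Qx,Qw\rangle^2\le(1+d\|Qx\|^2)\|Qw\|^2=d\|x\|^2\|Qw\|^2 .$$
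The second inequality in (10) follows from the first by taking adjoints.

### C.1 Proof of Lemma 5.2

We drop the player index. Both $F^t$ and $[-y^t]^+$ are orthogonal to $x^t$. So $\langle g^t,x^t\rangle=0$, and (10) gives
$$\|g^t\|\le\sqrt D\,\|v^t\| . \tag{11}$$
Substituting $[-y^t]^+=(s^t+\lambda)x^t-y^t$ into the definition of $g^t$ shows that $\gamma g^t\in\omega^t+e^t+\mathbb R\mathbf 1$. Since $\langle\mathbf 1,\omega^t\rangle=0$, applying $Q$ yields $\omega^t=\gamma v^t-Qe^t$. In particular,
$$\langle g^t,z^t\rangle=-\langle g^t,\omega^t\rangle=-\langle v^t,\omega^t\rangle=-\gamma\|v^t\|^2+\langle v^t,e^t\rangle . \tag{12}$$

For (5), use the identity
$$s^{t'}(x^{t'}-x^t)=(z^{t'}-z^t)-\langle\mathbf 1,z^{t'}-z^t\rangle x^t+\omega^{t'}-\omega^t$$
in each block, together with $s^{t'}\ge1$ and (10).

For (6), note that $\theta^{t+1}$ is the projection of $\theta^t+\eta g^t$ onto a halfspace containing $p$. Hence
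$$\tfrac12\|\theta^{t+1}-p\|^2\le\tfrac12\|\theta^t-p\|^2+\eta\langle g^t,\theta^t-p\rangle+\tfrac12\eta^2\|g^t\|^2 .$$
Adding Lemma 3.1 gives $\Phi^{t+1}+W^t\le\Phi^t+\eta\langle g^t,z^t-p\rangle+\eta^2\|g^t\|^2$. Now insert (11) and (12). ∎

### C.2 Proof of Lemma 5.3

Expanding the square and using (1) gives $\|e^t\|\le M\|x^t-x^{t-1}\|$. Since $x^0$ is uniform, $\|e^1\|\le M\sqrt n$.

By steps 1 and 2 of the algorithm,
$$z_i^t+\lambda x_i^{t-1}-\gamma\ell_i^{t-1}-(s_i^t+\lambda)x_i^t=-[-y_i^t]^+-\alpha_i^t\mathbf 1\in N_{\mathcal X_i}(x_i^t).$$
Write $\Delta z=z^{t+1}-z^t$ and $\Delta x=x^{t+1}-x^t$. Monotonicity of the normal cone, applied at times $t$ and $t+1$, gives
$$(s_i^{t+1}+\lambda)\|\Delta x_i\|^2\le\big\langle e_i^t+\Delta z_i-\langle\mathbf 1,\Delta z_i\rangle x_i^t,\ \Delta x_i\big\rangle .$$
By (10) and $s_i^{t+1}\ge1$, it follows that $(1+\lambda)\|\Delta x\|\le\|e^t\|+\sqrt D\|\Delta z\|$.

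The vector $\theta^t$ and each active $h^{k,t}$ are updated by adding $\eta g^t$ and projecting back onto a convex set. So each of them moves by at most $\eta\|g^t\|$, and (11) gives $\|\Delta z\|\le2\eta\sqrt D\|v^t\|$. Altogether,
$$\|e^{t+1}\|\le q\big(\|e^t\|+2\eta D\|v^t\|\big).$$
By Minkowski's inequality, $S_T=(\sum_{t=1}^T\|e^t\|^2)^{1/2}$ satisfies $S_T\le M\sqrt n+qS_T+2\eta DV_T$. Rearranging proves the lemma. ∎

## D An Example Outside the Earlier Ranges

Appendix G.2 of the SOGRM⁺ paper illustrates the weak MVI with a $2\times2$ game. For $x_1=(a,1-a)$ and $x_2=(b,1-b)$, its losses are $\ell_1^x=(-b,2b-1)$ and $\ell_2^x=(1-a,-1)$. Its unique NE is $a=b=0$. Since $\langle\ell^x-\ell^{x'},x-x'\rangle=-4(a-a')(b-b')$, we may take $\mu=1$.

For $u\in A(x)$, let $\sigma_i$ be the first coordinate of $u_i$ minus the second. Then
$$\langle u,x-x^*\rangle=a\sigma_1+b\sigma_2,\qquad\|u\|^2\ge\tfrac12(\sigma_1^2+\sigma_2^2).$$
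By (2), $\sigma_1\ge1-3b$ if $a>0$, and $\sigma_2\ge1$ if $b>0$. For $b\le\frac13$, the inner product is therefore nonnegative. For $b>\frac13$, it is at least
$$\tfrac13-|\sigma_1|\ge-\tfrac38(\sigma_1^2+1)\ge-\tfrac34\|u\|^2 .$$
So the weak MVI holds with $\rho=-\frac34$, and Theorem 5.1 applies.

On the other hand, taking $a=b=1$ and $u=Q\ell^x$ forces $\rho\le-\frac25$, which is outside the range of the SOGRM⁺ theorem. Now add two players who play a separate zero-sum matrix game with large payoffs. This preserves $\mu=1$ and both bounds on $\rho$, while making $L$ arbitrarily large. The resulting game satisfies $\rho>-1/\mu$ but not $\rho>-1/L$.
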